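\documentclass[10pt]{article}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}

\def\Real{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\Ac{\mathcal{A}}
\def\Cc{\mathcal{C}}
\def\Dc{\mathcal{D}}
\def\Ec{\mathcal{E}}
\def\Gc{\mathcal{G}}
\def\Hc{\mathcal{H}}
\def\Lc{\mathcal{L}}
\def\Lcb{\bar{\mathcal{L}}}
\def\Qc{\mathcal{Q}}
\def\Vc{\mathcal{V}}
\def\Xc{\mathcal{X}}
\def\Ps{\mathsf{P}}
\def\Ss{\mathsf{S}}
\def\uno{\mathbf{1}}
\def\nub{\bar{\nu}}
\def\col{\textnormal{col}}
\def\diag{\textnormal{diag}}
\def\tr{\textnormal{tr}}
\def\Var{\textnormal{Var}}
\def\om{\omega}
\def\g{\gamma}
\def\xb{\mathbf{x}}
\def\yb{\mathbf{y}}
\def\zb{\mathbf{z}}
\def\wb{\mathbf{w}}
\def\vb{\mathbf{v}}
\def\hb{\mathbf{h}}
\def\Eb{\mathbf{E}}
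\def\Ub{\mathbf{U}}
\def\Vb{\mathbf{V}}
\def\xh{\widehat{\mathbf{x}}}

\begin{document}

\title{The effective Laplacian of random sub-graphs and the number of consensus steps
for distributed filtering with bursty link failures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we study how many consensus steps a distributed Kalman filter needs when
symmetric link failures are generated by a stationary finite Markov chain with correlation
time $\tau$. The answer is given, on every graph, by an effective Laplacian that has the size
of the network and depends on the chain only through $\tau$ and the law of one random
sub-graph. Let $\lambda$ be its second eigenvalue and let $a\geq4$ bound the norms of the local
error matrices. For a fixed stability margin of the centralized filter,
$O(\lambda^{-1}\ln a)$ steps give mean square boundedness. If $\tau\geq2$ and disconnections
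are possible, this order is necessary for the worst chain, with universal constants. For
independent Gilbert--Elliott links it is necessary up to a shift $\varepsilon$ of the link
probability and a factor $\kappa/\varepsilon$, where $\kappa$ is the edge connectivity.
We then consider bounded degree networks without large holes or narrow bottlenecks, with
independent links and failure-free consensus time $T_0$. The number of steps is of order
$(T_0+\tau)\ln a$ when the links are sufficiently reliable, and of order $T_0\tau\ln a$ when they
are sufficiently unreliable.
\end{abstract}

{\bf Keywords}:
Filtering, Consensus, Markov jump systems, Random graphs, Percolation.

\section{Introduction}\label{sec:intro}

Distributed filters let a network of sensors track a process that no single sensor can observe.
In the consensus-based designs each node corrects its estimate with its own measurement and
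then averages estimates \cite{olfati,DKF} or information pairs \cite{battistelli} with its
neighbors. The averaging is often repeated several times in a sampling period, and the number
of repetitions determines the communication cost of the filter. In this paper we ask how this
number depends on link failures when the failures come in bursts, as they do on fading
channels.

Failures that are independent in time have been studied in depth. The mean square rate of
averaging is then governed by the expected Laplacian \cite{boyd,kar}, and the rate in probability
by a minimum cut \cite{bajovic}. Consensus filters in this setting are analyzed in \cite{liu} and
by Battilotti, Cacace and d'Angelo \cite{BCD}, whose work is our starting point. They combine a
broadcast Push-Sum algorithm with the distributed Kalman filter (DKF) of \cite{DKF}, and give a
number of consensus steps that suffices for mean square boundedness. Their bound involves the
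probability $p_d$ that the random sub-graph is disconnected. The nodes cannot evaluate $p_d$
locally, and on a grid $1-p_d$ is exponentially small in the number of nodes. Correlated
failures are listed in \cite{BCD} as a direction for future work.

For Markovian failures there are exact stability tests and qualitative convergence criteria
\cite{costa,matei,xu}. The tests have one block of unknowns for each state of the chain, hence
exponentially many when the links fail separately, and the analytic conditions of \cite{xu}
concern links that all fail together. Quantitative results come from the theory of random walk
on dynamical percolation, a continuous-time version of the mean consensus dynamics.
Peres, Stauffer and Steif \cite{PSS15} show that on the subcritical torus the correlation
time multiplies the mixing time. Hermon and Sousi \cite{HS} give multiplicative upper bounds on
general graphs. On the torus, when the giant cluster has density above $1/2$, Peres, Sousi and
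Steif \cite{PSS20} prove an additive bound up to a power of a logarithm; see \cite{gu,sharp}
for recent work on the diffusivity. To our knowledge no earlier result identifies the rate on a
general graph, or gives matching bounds on the number of consensus steps of the filter.

In this paper we show that both quantities are controlled by the second eigenvalue $\lambda$ of
\[
 \Lambda=\E\left[L\,(I+\tau L)^{-1}\right],
\]
where $L$ is the scaled Laplacian of one random sub-graph and $\tau$ is the correlation time.
The failures are symmetric and follow a stationary finite Markov chain, and the filter uses
its asymptotic gains, as in the analysis of \cite{BCD}.
The first contribution is that averaging has mean square rate at least $\lambda/5$, and that
the DKF is mean square bounded after $O(1/\lambda)$ steps, with a constant that is logarithmic in the
norms of the local error matrices and in the centralized stability margin
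(Theorems \ref{th:rate} and \ref{th:dkf}). The chain need not be reversible and the links may be
arbitrarily correlated with one another.
The second contribution is a converse for $\tau\geq2$ (Theorem \ref{th:converse}).
For every graph and every law of the sub-graph with $p_d>0$, both bounds are attained up to
universal constants by some chain. For independent links on bounded degree graphs they are
attained up to a small shift of the link probability, and hence within a factor of order
$\ln\tau$ for most values of this probability.
The third contribution is the evaluation of $\lambda$ on a class of irregular networks, where
the cost of bursts is additive for sufficiently reliable links and multiplicative for
sufficiently unreliable ones (Theorem \ref{th:mesh}).
The lower bounds concern the DKF. They do not apply to protocols that forward time-stamped
estimates, such as \cite{gupta,mitra}.

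Several ideas come from elsewhere. The averaged resolvent at the renewal frequency appears in
the physics of dynamically disordered media. It describes the mean transport exactly when the
whole medium is renewed at once \cite{druger}, and within an effective medium approximation when
the bonds fluctuate separately \cite{harrison}. Our results turn that rule into inequalities on
arbitrary graphs and for second moments. That renewal of the whole state is extremal among
chains with a given spectral gap was observed by Le\'on and Perron \cite{leon} for Hoeffding
bounds. The variational formula for $\Lambda$ is that of the parallel sum \cite{anderson}, and
the cycle space argument in Appendix \ref{app:mesh} follows \cite{babson,timar}.

Section \ref{sec:problem} states the problem and Section \ref{sec:dkf} recalls the algorithm.
Section \ref{sec:analysis} contains the upper and lower bounds, which are applied to mesh
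networks in Section \ref{sec:mesh}. The longer proofs are in the appendices.

\paragraph*{Notation and preliminaries}
$|x|$ is the Euclidean norm of a vector and $|S|$ the cardinality of a set. For a matrix,
$\|\cdot\|$, $\|\cdot\|_F$ and $\rho(\cdot)$ are the operator norm, the Frobenius norm and the
spectral radius. For symmetric matrices, $\preceq$ is the semi-definite order and
$\lambda_2(\cdot)$ the second smallest eigenvalue. The Kronecker product is $\otimes$, and
$\col_i$, $\diag_i$ are vertical and diagonal compositions. The vector $\uno\in\Real^N$ has
all entries $1$, $\uno_S$ is the indicator of $S$, and $J=\uno\uno^\top/N$. The set $\partial S$
of edges with exactly one endpoint in $S$ is called a cut.

\section{Problem statement and assumptions}\label{sec:problem}

The nodes $i=1,\ldots,N$, $N\geq2$, of an undirected graph $\Gc=(\Vc,\Ec)$ observe the system
\begin{equation}
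 \xb_{t+1}=A\xb_t+\wb_t,\qquad \yb^{(i)}_t=C_i\xb_t+\vb^{(i)}_t ,
\end{equation}
with $\xb_t\in\Real^n$. The noises are zero-mean, white and mutually independent, with
covariances $Q$ and $R_i\succ0$, and $\xb_0$ is square integrable. A node without a sensor has
$C_i=0$. Let $C=\col_i(C_i)$ and $G=\sum_iC_i^\top R_i^{-1}C_i$. We write $\Lcb$, $\Dc$, $\nub$
and $\kappa\leq\nub$ for the Laplacian, the degree matrix, the maximum degree and the edge
connectivity of $\Gc$.

Communication steps are indexed by $k=0,1,\ldots$. At step $k$ the network is in a state
$\om_k$ from a finite set $\Omega$. Each state $\om$ determines the sub-graph of the working
links, with Laplacian $\Lc(\om)$. A link works or fails in both directions, and both endpoints
know which is the case. Different states may give the same sub-graph, so hidden Markov models
are included.

\begin{Assumption}\label{ass:graph}
$\Gc$ is connected and each link works in at least one state.
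\end{Assumption}
\begin{Assumption}\label{ass:system}
$(C,A)$ is observable and $(A,Q^{1/2})$ is controllable.
\end{Assumption}
\begin{Assumption}\label{ass:chain}
$\{\om_k\}$ is a stationary Markov chain, independent of $\xb_0$ and of the noises, with
transition matrix $\Ps$ and marginal law $\pi>0$. There is $\mu\in(0,1]$ such that the
correlation coefficient between a function of $\om_k$ and a function of $\om_{k+1}$ never
exceeds $1-\mu$.
\end{Assumption}

These assumptions are in force throughout. We call $\tau=1/\mu$ the correlation time. For a
reversible chain, $\mu$ can be taken equal to the absolute spectral gap. We denote by $p_d$
the probability under $\pi$ that the sub-graph is disconnected. Two chains play a special role.
\begin{itemize}
\item \emph{Block failures.} The law $\pi$ is arbitrary. At each step the whole state is kept
with probability $1-\mu$ and is otherwise drawn again from $\pi$.
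\item \emph{Independent links} (the Gilbert--Elliott model). Here $\Omega=\{0,1\}^{\Ec}$. At each
step every link, independently of the others, keeps its state with probability $1-\mu$.
Otherwise it is drawn again, and works with probability $p\in(0,1)$.
\end{itemize}
For block failures the eigenvalues of $\Ps$ are $1$ and $1-\mu$. For independent links, the
functions
\begin{equation}\label{eq:fourier}
 \chi_\alpha(\om)=\prod_{e\in\alpha}\frac{\om_e-p}{\sqrt{p(1-p)}},\qquad\alpha\subseteq\Ec,
\end{equation}
form an orthonormal basis of $L^2(\pi)$ with $\Ps\chi_\alpha=(1-\mu)^{|\alpha|}\chi_\alpha$.
Thus both chains satisfy Assumption \ref{ass:chain}, are reversible, and have non-negative
spectrum. The model of \cite{BCD} is that of independent links with $\mu=1$.

\section{Distributed Kalman filter with bursty link failures}\label{sec:dkf}

We use the algorithm of \cite{BCD}, which has two parts. The first one is a broadcast version
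of Push-Sum \cite{kempe}. For a vector $Z_k\in\Real^N$ with one entry at each node it reads
\begin{equation}\label{eq:pushsum}
 Z_{k+1}=\left(I-\Lc(\om_k)B^{-1}\right)Z_k,\qquad B=I+\Dc .
\end{equation}
One copy of \eqref{eq:pushsum} starts from the local data and another from the indicator of a
leader node. At each node, the ratio of the two estimates the sum of the data. In this way the
nodes obtain $N$ and $G$, and from them the steady-state filtering covariance $P_\infty$ of the
centralized Kalman filter and the gains $K^{(i)}=NP_\infty C_i^\top R_i^{-1}$.

The second part is the filter in Fig.~\ref{fig:dkf}. Its parameters are the number $\g\geq1$ of
consensus steps and a gain $\delta\geq\rho(\Lcb)$. The choice $\delta=2\nub$ is always
admissible, and every admissible choice has $\delta\geq\nub+1$. We set
\begin{equation}
 L(\om)=\frac{\Lc(\om)}{\delta},\qquad W(\om)=I-L(\om),\qquad
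 T_0=\frac{\delta}{\lambda_2(\Lcb)} .
\end{equation}
Then $0\preceq L\preceq I$, the matrix $W$ is symmetric and stochastic, and $T_0$ is the
consensus time without failures.

\begin{figure}[t]
\hrule\smallskip
\textbf{Algorithm DKF, node $i$, period $t$}
\smallskip\hrule
\begin{enumerate}
\item[1:] Set $\zb^{(i)}=A\xh^{(i)}_t+K^{(i)}\big(\yb^{(i)}_{t+1}-C_iA\xh^{(i)}_t\big)$.
\item[2:] For $k=t\g,\ldots,(t+1)\g-1$, broadcast $\zb^{(i)}$ and add to it
$\frac1\delta\sum_j(\zb^{(j)}-\zb^{(i)})$, where $j$ ranges over the neighbors whose link works
in the state $\om_k$.
\item[3:] Set $\xh^{(i)}_{t+1}=\zb^{(i)}$.
\end{enumerate}
\hrule
\caption{The filter of \cite{DKF,BCD} with its asymptotic gains.}\label{fig:dkf}
\end{figure}

Let $A_i=(I-K^{(i)}C_i)A$ be the local error matrices, $\Ac=\diag_i(A_i)$, and
\[
 \hb_t=\col_i\big((I-K^{(i)}C_i)\wb_t-K^{(i)}\vb^{(i)}_{t+1}\big).
\]
The error $\Eb_t=\col_i(\xb_t-\xh^{(i)}_t)$ satisfies
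\begin{equation}\label{eq:error}
 \Eb_{t+1}=(M^{(\g)}_t\otimes I_n)(\Ac\Eb_t+\hb_t),\qquad
 M^{(\g)}_t=W(\om_{(t+1)\g-1})\cdots W(\om_{t\g}).
\end{equation}
The average $A_C=\frac1N\sum_iA_i=(I-P_\infty G)A$ is the error matrix of the centralized
filter. It is Schur by Assumption \ref{ass:system}, so we may choose the state coordinates and two
numbers $\sigma<1\leq a$ such that
\begin{equation}\label{eq:asigma}
 \|A_C\|\leq\sigma,\qquad \max_i\|A_i\|\leq a .
\end{equation}
We say that the DKF is mean square bounded if $\sup_t\E|\Eb_t|^2<\infty$ for every choice of
the initial estimates.

\section{Analysis of the DKF with bursty link failures}\label{sec:analysis}

Let $\om$ have law $\pi$. We define the \emph{effective Laplacian} and its second eigenvalue by
\begin{equation}\label{eq:Lambda}
 \Lambda=\E\left[\mu L(\om)\,(\mu I+L(\om))^{-1}\right],\qquad \lambda=\lambda_2(\Lambda).
\end{equation}
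Each eigenvalue of the random sub-graph is capped at about $\mu$ before the expectation is
taken. The reason is that a disagreement mode which dies out within one burst gains nothing from
being damped faster.

\begin{Lemma}\label{lem:Lambda}
Let $H(\om)=\mu(\mu I+L(\om))^{-1}$.
\begin{enumerate}
\item[(i)] For each $g\in\Real^N$,
\begin{equation}\label{eq:var}
 g^\top\Lambda g=\min_{f:\Omega\to\Real^N}\E\left[f^\top Lf+\mu|f-g|^2\right],
\end{equation}
and the minimum is attained at $f=Hg$.
\item[(ii)] $\Lambda\uno=0$ and the off-diagonal entries of $\Lambda$ are non-positive.
\item[(iii)] $\frac{\mu}{1+\mu}\E[L]\preceq\Lambda\preceq\E[L]$, and
$0<\lambda\leq\min\{\mu,1/2\}$.
\end{enumerate}
\end{Lemma}
\textit{Proof}. For fixed $\om$ the quadratic function in \eqref{eq:var} is minimized by the
solution of $(L+\mu I)f=\mu g$, and its minimum is $\mu g^\top(I-H)g$. Since
$\Lambda=\mu(I-\E[H])$, this gives (i). The matrix
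$H=\frac{\mu}{1+\mu}\sum_{j\geq0}(1+\mu)^{-j}W^j$ is stochastic, which gives (ii). For
$x\in[0,1]$ we have $\frac{\mu x}{1+\mu}\leq\frac{\mu x}{\mu+x}\leq\min\{x,\frac{\mu}{1+\mu}\}$.
Together with Assumption \ref{ass:graph} this gives (iii). \hfill$\Box$

\subsection{Convergence analysis of the averaging and of the local gains}

We measure the speed of consensus by the mean square rate
\begin{equation}
 r=-\limsup_{k\to\infty}\frac1k\ln\E\big\|M^{(k)}_0-J\big\|^2 .
\end{equation}

\begin{Theorem}\label{th:rate}
For all $x\in\Real^N$ and $k\geq1$,
\begin{equation}\label{eq:rate}
 \E\big|(M^{(k)}_0-J)x\big|^2\leq\sqrt N\,e^{-\lambda k/5}\,|x|^2 .
\end{equation}
In particular $r\geq\lambda/5$. The Push-Sum iterates \eqref{eq:pushsum} converge to
$\frac{\uno^\top Z_0}{\uno^\top B\uno}B\uno$ almost surely, and in mean square with rate at least
$2\lambda/(5(\nub+1))$.
\end{Theorem}

The proof is in Appendix \ref{app:rate} and rests on Lemma \ref{lem:contraction} of Appendix
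\ref{app:products}. It follows that the local estimates of $N$ and $G$ converge almost surely to
their true values.

\subsection{Asymptotic analysis of the estimation errors}

Let $\xh^c_t$ be the estimate of the steady-state centralized Kalman filter, and let
$b^2=\E|\hb_t|^2$.

\begin{Theorem}\label{th:dkf}
If \eqref{eq:asigma} holds and
\begin{equation}\label{eq:gamma}
 \g\geq\frac{10}{\lambda}\,\ln\frac{4a^2}{1-\sigma},
\end{equation}
then the DKF is mean square bounded and $\E[\Eb_t]\to0$. Moreover,
\begin{equation}\label{eq:gap}
 \limsup_{t\to\infty}\sum_{i=1}^N\E\big|\xh^{(i)}_t-\xh^c_t\big|^2
 \leq64\sqrt{nN}\,\Big(\frac{a}{1-\sigma}\Big)^4b^2\,e^{-\lambda\g/5}.
\end{equation}
\end{Theorem}

The proof is in Appendix \ref{app:dkf}. Lemma \ref{lem:Lambda}(iii) and Fiedler's inequality
$\lambda_2(\Lcb)\geq2(1-\cos(\pi/N))$ \cite{fiedler} give a condition that needs no knowledge of
the topology.

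\begin{Corollary}\label{cor:local}
If every link works with probability at least $p$, the conclusions of Theorem \ref{th:dkf} hold
for
\[
 \g\geq\frac{10\,\delta\,\tau}{p\,(1-\cos(\pi/N))}\,\ln\frac{4a^2}{1-\sigma}.
\]
\end{Corollary}

\begin{Remark}
Each node knows $A_C$, and it can take $a=\max\{1,(1+N\|P_\infty\|\|G\|)\|A\|\}$. Given bounds on
$p$ and $\tau$, it can therefore evaluate the condition of Corollary \ref{cor:local}. The
disconnection probability, which enters the mean square condition of \cite{BCD}, is not needed.
\end{Remark}

\begin{Remark}
The number $\lambda$ itself can be estimated by sampling. Replace the expectation in
\eqref{eq:Lambda} by the average over $m\geq8(\mu/\lambda)\ln(N/\zeta)$ independent sub-graphs.
With probability at least $1-\zeta$ the second eigenvalue then lies in $[\lambda/2,2\lambda]$.
Indeed each term lies between $0$ and $\mu I$, so the matrix Chernoff bound \cite{tropp} on
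$\uno^\perp$ gives a lower tail of at most $(N-1)e^{-m\lambda/(8\mu)}$, and the scalar bound along an
eigenvector for $\lambda$ gives an upper tail of at most $e^{-m\lambda/(3\mu)}$. Under the
hypothesis of Corollary \ref{cor:local} we have $\mu/\lambda\leq2T_0/p$, whatever $\tau$ and
$|\Omega|$ are.
\end{Remark}

\subsection{Lower bounds for the number of consensus steps}

Fix the graph, the gain $\delta$ and the chain. For $a\geq4$, let $\g^*(a)$ be the smallest $\g$
for which the DKF is mean square bounded for every system that satisfies \eqref{eq:asigma} with
$\sigma=1/2$. Since $\ln(8a^2)\leq3.5\ln a$, Theorems \ref{th:rate} and \ref{th:dkf} give
\begin{equation}\label{eq:upper}
 r\geq\frac{\lambda}{5},\qquad \g^*(a)\leq\frac{36\ln a}{\lambda}.
\end{equation}
For independent links we write $\lambda(p)$ for the value of $\lambda$ at link probability $p$,
with $\mu$ fixed. By \eqref{eq:var} it is non-decreasing in $p$.

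\begin{Theorem}\label{th:converse}
Let $\tau\geq2$ and $a\geq4$.
\begin{enumerate}
\item[(i)] For block failures with any law $\pi$ such that $p_d>0$,
\[
 r\leq800\,\lambda,\qquad \g^*(a)\geq\frac{\ln a}{800\,\lambda}.
\]
\item[(ii)] For independent links and every $0<\varepsilon<1-p$,
\[
 r\leq\frac{800\,\kappa}{\varepsilon}\,\lambda(p+\varepsilon),\qquad
 \g^*(a)\geq\frac{\varepsilon}{800\,\kappa}\,\frac{\ln a}{\lambda(p+\varepsilon)}.
\]
The factor $\kappa$ can be omitted when $\lambda(p+\varepsilon)\leq\varepsilon\mu/400$.
\end{enumerate}
In each case there is one scalar system for which the DKF fails to be mean square bounded at
every $\g$ below the stated bound.
\end{Theorem}

The proof is in Appendix \ref{app:converse}. By \eqref{eq:upper} and (i), the worst chain with
a given law $\pi$ and a given $\tau$ needs $\lambda^{-1}\ln a$ steps, up to universal constants.
For independent links the shift can be removed at most values of $p$, at a logarithmic cost.

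\begin{Corollary}\label{cor:most}
Fix the graph, $\delta$, $\tau\geq2$ and $\zeta\in(0,1)$, and let
$c=4800\,\kappa\,\zeta^{-1}\ln(8\tau/\zeta)$. For independent links, all $a\geq4$ and all
$p\in(0,1)$ outside a set of Lebesgue measure at most $\zeta$,
\[
 \frac{\lambda(p)}{5}\leq r\leq c\,\lambda(p),\qquad
 \frac{\ln a}{c\,\lambda(p)}\leq\g^*(a)\leq\frac{36\ln a}{\lambda(p)}.
\]
\end{Corollary}
\textit{Proof}. By Lemma \ref{lem:Lambda}(iii), $\mu p/(2T_0)\leq\lambda(p)\leq1/T_0$. Hence the
monotone function $\ln\lambda(p)$ increases by at most $\Delta=\ln(8\tau/\zeta)>2$ on
$[\zeta/4,1)$. Take $\varepsilon=\zeta/(2\Delta)<\zeta/4$. Then
\[
 \int_{\zeta/4}^{1-\zeta/4}\ln\frac{\lambda(p+\varepsilon)}{\lambda(p)}\,dp
 \leq\varepsilon\Delta=\frac\zeta2 ,
\]
so the integrand exceeds $1$ on a set of measure at most $\zeta/2$. At the other points of the
interval $\lambda(p+\varepsilon)\leq3\lambda(p)$, and Theorem \ref{th:converse}(ii) applies.
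\hfill$\Box$

\section{Application to mesh networks}\label{sec:mesh}

We now evaluate $\lambda$ for independent links. For $\ell\geq3$ and $\beta>1$, we call $\Gc$ an
\emph{$(\ell,\beta)$-mesh} if it has the following two properties.
\begin{itemize}
\item[(M1)] No large holes: every cycle, viewed as a set of edges, is a sum modulo $2$ of cycles of
length at most $\ell$.
\item[(M2)] No narrow bottlenecks: $|\partial S|\geq\log_\beta|S|$ for every non-empty set $S$
of at most $N/2$ nodes.
\end{itemize}
Square and cubic grids are $(4,e)$-meshes, by the edge isoperimetric inequality
\cite{bollobas}. Every planar graph whose inner faces have at most $\ell$ sides satisfies (M1).
No symmetry of the graph is required.

\begin{Theorem}\label{th:mesh}
Consider independent links with $\tau\geq2$, and let $\delta\leq2\nub$ and $a\geq4$.
\begin{enumerate}
\item[(i)] There is $p_0<1$, depending only on $\nub,\ell,\beta$, such that on every
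$(\ell,\beta)$-mesh and for $p_0\leq p<1$,
\[
 1/r\asymp T_0+\tau,\qquad \g^*(a)\asymp(T_0+\tau)\ln a .
\]
\item[(ii)] On every graph and for $0<p<1/\nub$,
\[
 1/r\asymp T_0\,\tau,\qquad \g^*(a)\asymp T_0\,\tau\ln a .
\]
\end{enumerate}
Here $\asymp$ means equality up to positive factors that depend only on $p$, $\nub$ and, in
(i), on $\ell$ and $\beta$.
\end{Theorem}

The proof is in Appendix \ref{app:mesh}. In case (i), bursts as long as the failure-free
consensus time cost only a constant factor. For example, a square grid has $T_0\asymp N$. With
$\tau=N$ and fixed $a$, the filter needs of the order of $N$ steps in case (i) and $N^2$ steps in
case (ii). The disconnection probability does not distinguish the two cases. In both of them
$1-p_d\leq(1-(1-p)^4)^{N/2}$, because at least $N/2$ nodes are pairwise non-adjacent and these are
isolated independently.

\begin{Remark}
The logarithmic order in (M2) cannot be lowered. Take a grid strip of width $w=o(\ln N)$ and any
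fixed $p<1$. All $w$ links between two consecutive columns fail with probability $(1-p)^w$, so
the size of the working component of a node has second moment $N^{o(1)}$. Inequality
\eqref{eq:sub} below and Theorem \ref{th:converse}(ii) then give
$\g^*(a)\geq N^{-o(1)}\,T_0\,\tau\ln a$.
\end{Remark}

\section{Conclusions}\label{sec:conclusions}

For symmetric Markovian failures, the speed of averaging and the number of consensus steps of
the DKF are controlled by a static $N\times N$ matrix. Its second eigenvalue gives the worst-case
order of both quantities on every graph, provided that $\tau\geq2$ and disconnections are
possible. It gives nearly matching bounds for independent links on bounded degree graphs, and it
separates an additive from a multiplicative regime on meshes. We have not determined the exact order for
independent links at the exceptional values of $p$ in Corollary \ref{cor:most}, nor the behavior of
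a general mesh for $1/\nub\leq p<p_0$. Non-symmetric failures need a different argument, since the
averaging matrices are then no longer Euclidean contractions.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{th:rate}}\label{app:rate}

We use the norms $\|\cdot\|_{(k)}$ of Appendix \ref{app:products}. Since $0\preceq W\preceq I$, we have
$I-W^2\succeq L$. By \eqref{eq:var}, Lemma \ref{lem:contraction} applies with $\Xc=\uno^\perp$
and $\lambda_0=\lambda$. Applying it $k$ times to $(I-J)x$ and using Lemma \ref{lem:norm}(ii)
gives \eqref{eq:rate}. Summing over a basis gives $r\geq\lambda/5$.

For Push-Sum, the vector $B^{-1/2}Z_k$ is multiplied at each step by the symmetric matrix
$\widetilde W=I-\widetilde L$, where $\widetilde L=B^{-1/2}\Lc B^{-1/2}$. This matrix fixes
$B^{1/2}\uno$, and we let $\Xc$ be the orthogonal complement of this vector. From
$\Lc\preceq2\Dc$ we get $\widetilde L\preceq\frac{2\nub}{\nub+1}I$, and therefore
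\[
 I-\widetilde W^2=\widetilde L(2I-\widetilde L)\succeq\frac{2}{\nub+1}\widetilde L
 \succeq2B^{-1/2}LB^{-1/2}.
\]
Let $g\in\Xc$, and write $g=B^{1/2}g'$ and $f=B^{1/2}f'$. Since $2I\preceq B\preceq(\nub+1)I$,
formula \eqref{eq:var} gives
\[
 \E\big[f^\top(I-\widetilde W^2)f+\mu|f-g|^2\big]\geq2g'^\top\Lambda g'
 \geq2\lambda\min_{c\in\Real}|g'-c\uno|^2\geq\frac{2\lambda}{\nub+1}|g|^2 .
\]
Lemma \ref{lem:contraction} with $\lambda_0=2\lambda/(\nub+1)\leq\lambda$ gives the mean square
rate. Almost sure convergence follows from the Borel--Cantelli lemma. \hfill$\Box$

\subsection{Proof of Theorem \ref{th:dkf}}\label{app:dkf}

Let $\mathbf J=J\otimes I_n$, $\Ub_t=\mathbf J\Eb_t$ and $\Vb_t=\Eb_t-\Ub_t$. From \eqref{eq:error},
\begin{align*}
 \Ub_{t+1}&=(I_N\otimes A_C)\Ub_t+\mathbf J\Ac\Vb_t+\mathbf J\hb_t,\\
 \Vb_{t+1}&=(M^{(\g)}_t\otimes I_n)(I-\mathbf J)(\Ac\Ub_t+\Ac\Vb_t+\hb_t).
\end{align*}
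Put $u_t=\|\Ub_t\|_{(t\g)}$, $v_t=\|\Vb_t\|_{(t\g)}$, $\theta=e^{-\lambda\g/10}$ and
$\xi=a/(1-\sigma)\geq1$. Lemma \ref{lem:contraction} applies to $W\otimes I_n$ on the kernel of
$\mathbf J$, with $\lambda_0=\lambda$. Together with Lemma \ref{lem:norm} it yields
\begin{equation}\label{eq:smallgain}
 u_{t+1}\leq\sigma u_t+av_t+b,\qquad v_{t+1}\leq\theta\,(au_t+av_t+b).
\end{equation}
Condition \eqref{eq:gamma} says that $\theta\leq1/(4a\xi)$. Hence $2\xi\sigma+a<2\xi$ and
$\theta a(2\xi+1)<1$. The non-negative matrix of \eqref{eq:smallgain} thus strictly decreases
both entries of the vector $(2\xi,1)^\top$, and so it is Schur. Therefore $u_t$ and $v_t$ are bounded, and
Lemma \ref{lem:norm}(ii) gives mean square boundedness. The mean of $\Eb_t$ is the same as in the
absence of noise, and in that case $b=0$ and $u_t,v_t\to0$.

Let $\bar u$ and $\bar v$ be the upper limits of $u_t$ and $v_t$. By \eqref{eq:smallgain},
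$a\bar u\leq\xi(a\bar v+b)$, and then
\[
 \bar v\leq2\theta\xi(a\bar v+b)\leq\bar v/2+2\theta\xi b .
\]
Hence $\bar v\leq4\theta\xi b$. The vector $\Ub^c_t=\uno\otimes(\xb_t-\xh^c_t)$ obeys the recursion of
$\Ub_t$ without the term in $\Vb_t$, so $\limsup_t\|\Ub_t-\Ub^c_t\|_{(t\g)}\leq\xi\bar v$. It
follows that $\limsup_t\|\Eb_t-\Ub^c_t\|_{(t\g)}\leq8\xi^2\theta b$, and Lemma \ref{lem:norm}(ii)
gives \eqref{eq:gap}. \hfill$\Box$

\subsection{Auxiliary results}\label{app:aux}

For a non-empty set $S$ of at most $N/2$ nodes, let $\Sigma_S$ be the scalar system with $A=a\geq4$,
$Q=R_i=1$, $C_i=0$ on $S$, and $C_i=1$ on the remaining $m\geq N/2$ nodes. The prediction variance
$\Pi=a^2P_\infty+1$ satisfies $P_\infty=\Pi/(1+m\Pi)$. Hence $1+m\Pi>a^2$ and
$0<NP_\infty<2$. It follows that $0<A_C=a/(1+m\Pi)<1/2$ and $\Ac=aD$, where $D$ is diagonal,
$D_{ii}=1$ on $S$, and $|D_{ii}|<1$ elsewhere. Thus $\Sigma_S$ belongs to the class that defines
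$\g^*(a)$.

Let $\Phi_t=(aM^{(\g)}_{t-1}D)\cdots(aM^{(\g)}_0D)$. If the DKF is mean square bounded for
$\Sigma_S$, then subtracting solutions with different initial estimates shows that
\begin{equation}\label{eq:Phi}
 \sup_t\E\|\Phi_t\|^2<\infty .
\end{equation}

Let $\Hc$ be the space of functions $f:\Omega\to\Real^N$, with inner product
$\langle f,f'\rangle=\E[f^\top f']$ and norm $\|f\|_\pi$. Vectors in $\Real^N$ are viewed as constant
functions. The matrices $W$, $L$, $D$, $J$ act on $\Hc$ pointwise, and $\Ps$ acts on the argument
$\om$. Define
\[
 \Qc(f)=\langle f,Lf\rangle+\langle f,(I-\Ps)f\rangle .
\]

\begin{Lemma}\label{lem:test}
Let the chain be reversible with non-negative spectrum. Let $g$ be a unit vector supported on
$S$, where $|S|\leq N/2$. Suppose that $f\in\Hc$ and $0<s\leq1/400$ satisfy
\[
 \|f\|_\pi\leq1,\qquad\|f-g\|_\pi\leq\frac18,\qquad\Qc(f)\leq s .
\]
Then $r\leq768s$, and \eqref{eq:Phi} implies $\g\geq\ln a/(768s)$.
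\end{Lemma}
\textit{Proof}. The operator $\Ss=\Ps^{1/2}W\Ps^{1/2}$ is self-adjoint on $\Hc$, with spectrum in
$[0,1]$. Since $(1-\sqrt x)^2\leq1-x$ on $[0,1]$ and $L\preceq I$,
\begin{align*}
 \langle f,(I-\Ss)f\rangle&=\langle f,(I-\Ps)f\rangle+\|L^{1/2}\Ps^{1/2}f\|_\pi^2\\
 &\leq\langle f,(I-\Ps)f\rangle+2\langle f,Lf\rangle+2\|(I-\Ps^{1/2})f\|_\pi^2\leq3s .
\end{align*}
Let $\eta=192s<1/2$, so that $1-\eta\geq e^{-2\eta}$. Let $u$ be the projection of $f$ on the
eigenspaces of $\Ss$ with eigenvalue at least $1-\eta$. Then $\|u-f\|_\pi^2\leq3s/\eta=1/64$.
Hence $\|u\|_\pi\leq1$ and $\|u-g\|_\pi\leq1/4$.

By reversibility and the Markov property, for each $\psi\in\Hc$,
\begin{align}
 \E\big[(M^{(k)}_0-J)\psi(\om_0)\,\big|\,\om_k\big]&=\big((\Ps W)^k(I-J)\psi\big)(\om_k),
 \label{eq:mean1}\\
 \E\big[\Phi_t\psi(\om_0)\,\big|\,\om_{t\g}\big]&=\big((a(\Ps W)^\g D)^t\psi\big)(\om_{t\g}).
 \label{eq:mean2}
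\end{align}
Every $\psi$ is bounded, since $\Omega$ is finite. The projection $J$ commutes with $W$ and $\Ps$,
and $D$ commutes with $\Ps$. We also use the identity $\rho(XY)=\rho(YX)$.

From \eqref{eq:mean1} we obtain $\rho(\Ss(I-J))\leq e^{-r/2}$. Since $|S|\leq N/2$, we have
$|(I-J)g|^2\geq1/2$, and so $(I-J)u\neq0$. Hence $\rho(\Ss(I-J))\geq1-\eta$ and $r\leq4\eta=768s$.

From \eqref{eq:Phi} and \eqref{eq:mean2} we obtain $a\,\rho(\Ss^{\g/2}D\,\Ss^{\g/2})\leq1$. The
restriction of $u$ to the nodes of $S$ has norm at least $3/4$, and its restriction to the other
nodes has norm at most $1/4$. Therefore $\langle u,Du\rangle\geq1/2$. By the definition of $u$ we
can write $u=\Ss^{\g/2}z$ with $\|z\|_\pi^2\leq e^{2\eta\g}$. The Rayleigh quotient at $z$ gives
$\rho(\Ss^{\g/2}D\,\Ss^{\g/2})\geq\frac12e^{-2\eta\g}$. Thus
$2\eta\g\geq\ln(a/2)\geq\frac12\ln a$. \hfill$\Box$

\begin{Lemma}\label{lem:half}
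There is a unit vector $g$, supported on at most $N/2$ nodes, with $g^\top\Lambda g\leq\lambda$.
\end{Lemma}
\textit{Proof}. Let $x\perp\uno$ be an eigenvector for $\lambda$, with positive and negative parts
$x_+$ and $x_-$. Changing its sign if necessary, $x_+\neq0$ is supported on at most $N/2$ nodes. By
Lemma \ref{lem:Lambda}(ii), $x_+^\top\Lambda x_-\leq0$. Hence
$x_+^\top\Lambda x_+\leq x_+^\top\Lambda x=\lambda|x_+|^2$, and we take $g=x_+/|x_+|$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th:converse}}\label{app:converse}

In case (i) put $s=\lambda$ and $\kappa'=1$. In case (ii) put
$s=\lambda(p+\varepsilon)/\varepsilon$ and $\kappa'=\kappa$.

\emph{Suppose first that $s>\mu/400$.} In case (i) let $S$ be a smallest component of a disconnected
sub-graph that has positive probability. In case (ii) let $S$ be the smaller side of a minimum cut.
For some $c_0>0$, all links of $\partial S$ fail during the first $k$ steps with probability at least
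$c_0(1-\mu)^{\kappa'k}\geq c_0e^{-2\kappa'\mu k}$. On this event $M^{(k)}_0\uno_S=\uno_S$, and
$\Phi_t\uno_S=a^t\uno_S$ if $k=t\g$. Hence $r\leq2\kappa'\mu\leq800\kappa's$. Also, \eqref{eq:Phi}
requires $a^2e^{-2\kappa'\mu\g}\leq1$, which gives $\g\geq\ln a/(400\kappa's)$.

\emph{Suppose now that $s\leq\mu/400$.} By Lemma \ref{lem:test} it suffices to find a unit vector $g$,
supported on at most $N/2$ nodes, and $f\in\Hc$ such that
\begin{equation}\label{eq:need}
 \|f\|_\pi\leq1,\qquad\mu\|f-g\|_\pi^2\leq s,\qquad\Qc(f)\leq s .
\end{equation}
In case (i), take $g$ from Lemma \ref{lem:half} and $f=Hg$. For block failures,
\[
 \langle f,(I-\Ps)f\rangle=\mu\|f-\E f\|_\pi^2\leq\mu\|f-g\|_\pi^2 ,
\]
so \eqref{eq:need} follows from $\|H\|\leq1$ and \eqref{eq:var}.

In case (ii) the function $Hg$ may be too sensitive to single links, so we smooth it. Let
$p'=p+\varepsilon$. Obtain $\om'$ from $\om$ by repairing each failed link independently with
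probability $\varepsilon/(1-p)$. The links of $\om'$ are independent and work with probability $p'$.
Take $g$ from Lemma \ref{lem:half} at the link probability $p'$, and set
\[
 h(\om')=H(\om')g,\qquad f(\om)=\E[h(\om')\mid\om].
\]
By \eqref{eq:var},
\begin{equation}\label{eq:hbound}
 \E\big[h^\top L(\om')h+\mu|h-g|^2\big]\leq\lambda(p').
\end{equation}
Jensen's inequality gives the first two conditions in \eqref{eq:need}. Since
$L(\om)\preceq L(\om')$, it also gives $\langle f,Lf\rangle\leq\E[h^\top L(\om')h]$.

Expand $h=\sum_\alpha h_\alpha\chi'_\alpha$ in the basis \eqref{eq:fourier} at the probability $p'$.
A direct computation gives $\E[\om'_e-p'\mid\om]=\frac{1-p'}{1-p}(\om_e-p)$. By independence of the
links,
\[
 f=\sum_\alpha\vartheta^{|\alpha|}h_\alpha\chi_\alpha,\qquad
 \vartheta^2=\frac{p(1-p')}{p'(1-p)}\leq1-\varepsilon .
\]
Using $1-(1-\mu)^j\leq\mu j$ and $j(1-\varepsilon)^j\leq1/\varepsilon$, we get
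\[
 \langle f,(I-\Ps)f\rangle\leq\mu\sum_\alpha|\alpha|(1-\varepsilon)^{|\alpha|}|h_\alpha|^2
 \leq\frac{\mu}{\varepsilon}\sum_{\alpha\neq\emptyset}|h_\alpha|^2
 \leq\frac{\mu}{\varepsilon}\,\E|h-g|^2 .
\]
With \eqref{eq:hbound} this yields $\Qc(f)\leq\lambda(p')/\varepsilon=s$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th:mesh}}\label{app:mesh}

For an edge $e=(x,y)$ we write $\nabla_ef=f_x-f_y$.

\emph{Part (ii).} Lemma \ref{lem:Lambda}(iii) gives $\lambda(p)\geq p/(2\tau T_0)$, and
\eqref{eq:upper} gives the upper bounds on $1/r$ and $\g^*(a)$. For the opposite direction, let
$f$ be obtained by averaging $g$ over each component $O$ of the working sub-graph. Then $Lf=0$, and
\[
 \sum_{x\in O}(f_x-g_x)^2\leq|O|\max_{x,y\in O}(g_x-g_y)^2\leq|O|^2\sum_{e\subset O}(\nabla_eg)^2 .
\]
Let $m_2(p)$ be the maximum over the nodes of the second moment of the size of their working
component. By \eqref{eq:var}, $\Lambda\preceq\mu\,m_2(p)\Lcb$, and so
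\begin{equation}\label{eq:sub}
 \lambda(p)\leq\frac{\delta\,m_2(p)}{\tau T_0}.
\end{equation}
Take $\varepsilon=(1/\nub-p)/2$. At link probability $p+\varepsilon$, the size of a component is
dominated by the total progeny of a subcritical branching process with binomial
$(\nub,p+\varepsilon)$ offspring. Hence $m_2(p+\varepsilon)$ is bounded in terms of $p$ and $\nub$,
and Theorem \ref{th:converse}(ii) completes the proof.

\emph{Part (i).} At every link probability $\lambda\leq\min\{1/\tau,1/T_0\}$. The lower bounds on
$1/r$ and $\g^*(a)$ therefore follow from Theorem \ref{th:converse}(ii) with
$\varepsilon=(1-p)/2$. By \eqref{eq:upper}, it remains to bound $1/\lambda$ by a multiple of
$T_0+\tau$. We do this by extending functions from the main working component to the whole graph.

\emph{Step 1: fault regions.} Call a cycle \emph{short} if its length is at most $\ell$. Call two edges
\emph{close} if they have endpoints at distance at most $\ell$. An edge is close to at most
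$d=d(\nub,\ell)$ edges. A \emph{region} $F$ is a connected component of the set of failed edges under
closeness. Let $\bar F$ be the set of edges that are close to some edge of $F$. Then $\bar F$ is a
connected sub-graph, it contains every short cycle that meets $F$, and its failed edges are exactly
those of $F$. Moreover $|\bar F|\leq d|F|$, and each edge belongs to at most $d$ sets $\bar F$.

Let $q=1-p$, and choose $p_0$ so that $q\leq1/(100\,\nub\beta^2d^2)$. A set of $j$ edges that is
connected under closeness can be traversed in at most $2j$ moves from any of its edges. Hence
\begin{equation}\label{eq:animal}
 \P(e\text{ lies in a region of size }j)\leq(d^2q)^j .
\end{equation}

Delete a single region $F$ from $\Gc$. If one of the resulting components has more than $N/2$ nodes,
the \emph{shadow} of $F$ is the complement of that component. Otherwise the shadow is $\Vc$, and in
this case some union of components has between $N/4$ and $N/2$ nodes. In both cases (M2) shows that
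the shadow has at most $4\beta^{|F|}$ nodes. The \emph{core} $\Cc$ is the set of nodes that lie in no
shadow.

\emph{Step 2: three geometric facts.}

(a) \emph{If all edges of a cut $\partial S$ have failed, then $\partial S\cap F$ is a cut for every region
$F$.} A short cycle meets $\partial S$ in an even number of edges, and these lie in one region. So it
meets $\partial S\cap F$ in an even number of edges. By (M1) the same holds for every cycle, and this
property characterizes cuts.

(b) \emph{The core is empty or is a component of the working sub-graph.} A working edge never leaves a
shadow, so it never leaves the core. Suppose that $x,y\in\Cc$ and that the working component $S$ of $x$
does not contain $y$. A path in $\Gc$ from $x$ to $y$ crosses $\partial S$ an odd number of times, and hence
crosses some $\partial S\cap F$ an odd number of times. By (a), deleting $F$ separates $x$ from $y$.
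One of them then lies in the shadow of $F$, which is a contradiction.

(c) \emph{If two nodes $x\neq y$ of the core are endpoints of edges of the same region $F$, they are
joined by a working path in $\bar F$.} Join them by a path $\Gamma_1$ in $\bar F$ and, using (b), by a
working path $\Gamma_2$. By (M1), $\Gamma_1+\Gamma_2$ is a sum modulo $2$ of short cycles. Let $\Theta_1$
be the sum of those that meet $F$, and let $\Theta_2$ be the sum of the others. Then
$\Gamma_1+\Theta_1=\Gamma_2+\Theta_2$. The left side is contained in $\bar F$ and the right side avoids
$F$. This set of edges therefore consists of working edges of $\bar F$. Its only nodes of odd degree are
$x$ and $y$, so it contains the required path.

\emph{Step 3: the extension.} Suppose that $\Cc\neq\emptyset$. A \emph{pocket} $O$ is a component of the
graph induced by $\Gc$ on $\Vc\setminus\Cc$. The edges of $\partial O$ lead to the core and have failed.
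Both $O$ and its complement are connected, so $\partial O$ contains no smaller non-empty cut. By (a),
$\partial O$ lies in a single region, and $O$ lies in the shadow of that region.

For each pocket choose a node of the core adjacent to it, and let $\phi$ map the pocket to this node.
On the core let $\phi$ be the identity. Put $m_x=|\phi^{-1}(\phi(x))|$, with $m_x=1$ when the core is
empty. The failed edges at a given node belong to one region. Hence $m_x>1$ implies
$m_x-1\leq4\beta^{|F|}$ for a region $F$ that has an edge at $x$ or has $x$ in its shadow.

For each $j$ fix a connected set of $\min\{N,\lfloor4\beta^j\rfloor+1\}$ nodes containing $x$. A region of
size $j$ that has an edge at $x$, or has $x$ in its shadow, must have an edge with an endpoint in this
set. Otherwise the whole set would lie in the shadow, which is too small to contain it. By
\eqref{eq:animal}, such a region exists with probability at most $5\nub\beta^j(d^2q)^j$. Since
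$\sum_{j\geq1}20\,\nub(\beta^2d^2q)^j\leq1/4$, we conclude that
\begin{equation}\label{eq:quarter}
 \P(x\notin\Cc)\leq\frac14,\qquad\E[m_x-1]\leq\frac14 .
\end{equation}

For $f\in\Hc$ let $\tilde f_x=f_{\phi(x)}$, with $\tilde f=0$ when the core is empty. Define
$\Psi f=\E[\tilde f]\in\Real^N$. We claim that, for all $g\in\Real^N$ and $f\in\Hc$,
\begin{align}
 |\Psi g-g|&\leq|g|/2,\label{eq:T1}\\
 |\Psi f|^2&\leq2\|f\|_\pi^2,\label{eq:T2}\\
 (\Psi f)^\top\Lcb\,(\Psi f)&\leq2(1+d^2)\,\E[f^\top\Lc f].\label{eq:T3}
\end{align}

On constant functions, $\Psi-I$ is the matrix with entries $\P(x\notin\Cc,\ \phi(x)=y)$ minus the
diagonal matrix with entries $\P(x\notin\Cc)$. By \eqref{eq:quarter}, both matrices have row and column
sums at most $1/4$, and hence norm at most $1/4$. This proves \eqref{eq:T1}.

By the Cauchy--Schwarz inequality, $(\Psi f)_x^2\leq\E[m_x]\,\E[\tilde f_x^2/m_x]$. Since
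$\sum_x\tilde f_x^2/m_x\leq|f|^2$, this proves \eqref{eq:T2}.

To prove \eqref{eq:T3}, consider an edge $e=(x,y)$ when the core is not empty. If both endpoints are
outside the core, they lie in the same pocket and $\nabla_e\tilde f=0$. Hence
$|\nabla_e\tilde f|\leq|\nabla_ef|$ whenever $e$ works. If $e$ lies in a region $F$ and has an endpoint
in the core, then $\phi(x)$ and $\phi(y)$ are endpoints of edges of $F$. By (c), every failed edge thus
satisfies $(\nabla_e\tilde f)^2\leq d|F|\,w_F$, where $w_F$ is the sum of $(\nabla_{e'}f)^2$ over the
working edges $e'\in\bar F$. By the Cauchy--Schwarz inequality and \eqref{eq:animal},
\begin{align*}
 \big(\E[\,|\nabla_e\tilde f|\,;\,e\text{ fails}]\big)^2
 &\leq d\;\E[\,|F|^2\,;\,e\text{ fails}]\;\E[\,w_F/|F|\,;\,e\text{ fails}]\\
 &\leq d\;\E[\,w_F/|F|\,;\,e\text{ fails}].
\end{align*}
The sum of the last expression over $e$ is $d\,\E[\sum_Fw_F]\leq d^2\,\E[f^\top\Lc f]$. The event that $e$
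works contributes in the same way a total of at most $\E[f^\top\Lc f]$, and \eqref{eq:T3} follows.

\emph{Step 4: conclusion.} Let $g\perp\uno$ be a unit vector and let $f\in\Hc$. We have
\[
 g=(I-J)\big[(g-\Psi g)+\Psi(g-f)+\Psi f\big].
\]
By \eqref{eq:T1}--\eqref{eq:T3} and the definition of $T_0$,
\[
 \frac12\leq\sqrt2\,\|f-g\|_\pi+\big(2(1+d^2)\,T_0\,\langle f,Lf\rangle\big)^{1/2}.
\]
The Cauchy--Schwarz inequality gives
\[
 \frac14\leq\big(2\tau+2(1+d^2)T_0\big)\big(\mu\|f-g\|_\pi^2+\langle f,Lf\rangle\big).
\]
Minimizing over $f$ and $g$ and using \eqref{eq:var}, we obtain
$1/\lambda\leq8\tau+8(1+d^2)T_0$. \hfill$\Box$

\section{A result on products of Markov-dependent matrices}\label{app:products}

For a square integrable random vector $Z\in\Real^m$ define
\begin{equation}
 \|Z\|_{(k)}=\Big(\E\,\big\|\E[ZZ^\top\mid\om_k]\big\|_F^2\Big)^{1/4}.
\end{equation}
We call $Z$ \emph{$k$-adapted} if it is a function of $\om_0,\ldots,\om_k$ and of variables that are
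jointly independent of the chain. Such a vector is conditionally independent of $\om_{k+1}$ given
$\om_k$.

\begin{Lemma}\label{lem:norm}
\begin{enumerate}
\item[(i)] $\|\cdot\|_{(k)}$ is a norm, and $\|\Theta Z\|_{(k)}\leq\|\Theta\|\,\|Z\|_{(k)}$ for every
constant matrix $\Theta$.
\item[(ii)] $\E|Z|^2\leq\sqrt m\,\|Z\|_{(k)}^2$. If $Z$ is independent of $\om_k$, then
$\|Z\|_{(k)}^2\leq\E|Z|^2$.
\item[(iii)] If $Z$ is $k$-adapted, then $\|Z\|_{(k+1)}\leq\|Z\|_{(k)}$.
\end{enumerate}
\end{Lemma}
\textit{Proof}. By duality, $\|Z\|_{(k)}^2$ is the supremum of $\E[Z^\top V(\om_k)Z]$ over the
matrix functions $V\succeq0$ with $\E\|V\|_F^2\leq1$. Thus $\|\cdot\|_{(k)}$ is a supremum of
seminorms, and the choice $V=I/\sqrt m$ gives the first part of (ii). The rest of (i) and (ii)
follows from $\|\Theta X\Theta^\top\|_F\leq\|\Theta\|^2\|X\|_F$ and from $\|X\|_F\leq\tr X$ for
$X\succeq0$. For $k$-adapted $Z$, the matrix $\E[ZZ^\top\mid\om_{k+1}]$ is a conditional expectation
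of $\E[ZZ^\top\mid\om_k]$, so (iii) is Jensen's inequality. \hfill$\Box$

\begin{Lemma}\label{lem:contraction}
Let $W(\om)$, $\om\in\Omega$, be symmetric $m\times m$ matrices of norm at most $1$ that leave a
subspace $\Xc$ invariant. Suppose that $0<\lambda_0\leq\min\{\mu,1/2\}$ and that
\begin{equation}\label{eq:hyp}
 \E\big[f^\top(I-W^2)f+\mu|f-g|^2\big]\geq\lambda_0|g|^2
\end{equation}
for all $g\in\Xc$ and all $f:\Omega\to\Real^m$. Then every $k$-adapted $Z$ with values in $\Xc$
satisfies
\[
 \|W(\om_k)Z\|_{(k+1)}\leq e^{-\lambda_0/10}\,\|Z\|_{(k)} .
\]
\end{Lemma}
\textit{Proof}. Let $X=\E[ZZ^\top\mid\om_k]$, $Y=W(\om_k)XW(\om_k)$ and $X'=\E[Y\mid\om_{k+1}]$. By
conditional independence, $X'$ is the conditional second moment of $W(\om_k)Z$ given $\om_{k+1}$. Put
$\bar Y=\E[Y]$ and $\Var\,Y=\E\|Y-\bar Y\|_F^2$.

In an orthonormal eigenbasis of $W$, with eigenvalues $w_i$, we have $Y_{ij}=w_iw_jX_{ij}$. Therefore
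\[
 \|X\|_F^2-\|Y\|_F^2=\sum_{i,j}(1-w_i^2w_j^2)X_{ij}^2\geq\sum_{i,j}(1-w_i^2)Y_{ij}^2
 =\tr\big(Y(I-W^2)Y\big).
\]
By Assumption \ref{ass:chain}, conditioning a function of $\om_k$ on $\om_{k+1}$ multiplies its variance by
at most $(1-\mu)^2\leq1-\mu$. Applying this to each entry of $Y$ gives
$\E\|X'\|_F^2\leq\E\|Y\|_F^2-\mu\Var\,Y$. Adding the two losses, we find
\[
 \E\|X\|_F^2-\E\|X'\|_F^2\geq\Delta:=\E\,\tr\big(Y(I-W^2)Y\big)+\mu\Var\,Y .
\]
Now apply \eqref{eq:hyp} with $f$ a column of $Y$ and $g$ the same column of $\bar Y$, which belongs to
$\Xc$. Summing over the columns gives $\Delta\geq\lambda_0\|\bar Y\|_F^2$. We also have
$\Delta\geq\lambda_0\Var\,Y$. Hence
\[
 2\Delta\geq\lambda_0\E\|Y\|_F^2\geq\lambda_0\E\|X'\|_F^2 ,
\]
and so $\E\|X'\|_F^2\leq(1+\lambda_0/2)^{-1}\E\|X\|_F^2$. The claim follows by taking fourth roots,
since $\ln(1+\lambda_0/2)\geq2\lambda_0/5$ for $\lambda_0\leq1/2$. \hfill$\Box$

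\end{document}
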